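# With Independent Priors, Exploration Sampling Is Within a Constant Factor of the Bayes-Optimal Sequential Design for Finding the Best Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exploration sampling assigns experimental units to treatments in proportion to $p(1-p)$, where $p$ is the posterior probability that a treatment is best. Kasy and Sautmann proposed it as a substitute for an intractable dynamic program. We bound the loss from this substitution in finite samples, for any number of treatments, any outcome distributions, and any prior that is independent across treatments. Performance is averaged over the prior.

Suppose some adaptive design uses $n$ units on average and misses the best treatment with probability $\varepsilon$. Exploration sampling, run one unit at a time and stopped by a simple rule with threshold $H$, uses at most $2n+2H\varepsilon$ units on average and errs with probability at most $\varepsilon+2n/H$. With $H$ set from the cost per unit, its sampling cost plus error probability is at most 3.6 times the optimum. No rule whose assignment probabilities are a fixed function of the vector $p$ can guarantee a factor below 2. We also give bounds for larger waves and for a fixed number of waves. The guarantees concern the probability of choosing the best treatment. Their analogue for expected regret is false.

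Keywords: Experimental design, exploration sampling, best-arm identification, sequential analysis
JEL Codes: C11, C44, C93

# 1 Introduction

An organization that must choose one of several programs can test them in waves, and use early results to decide where later observations should go. Given a prior, the best way to do so solves a dynamic program. That program is too large to solve in most applications, so experiments are run with heuristics. The organization would then like to know how many more participants a heuristic needs than the design it cannot compute.

Kasy and Sautmann (2019, 2021) proposed one such heuristic, first called modified Thompson sampling and later exploration sampling. If treatment $d$ is best with posterior probability $p^d$, it receives a share of the next wave proportional to $p^d(1-p^d)$. Their theoretical argument fixes the treatments and lets the number of waves go to infinity. It does not compare the rule with the dynamic program at any given sample size.

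This paper makes that comparison. Our criterion is the probability of choosing the best treatment, one of the two criteria in their simulations. Our one substantive assumption is that the prior is independent across treatments, as in their baseline model. We show that exploration sampling, with a stopping rule built from its own normalizing constants, is within a universal factor of every adaptive design. The competing design may react to each observation, choose when to stop, and use unlimited computation.

For example, suppose a ministry is comparing versions of a reminder message, and that the optimal design would find the best version with probability 99% using 1,000 recipients on average. Then exploration sampling, updated after each recipient, reaches at least 97% with at most 4,000 recipients on average, and at least 91% with at most 2,500. These numbers hold for three versions or three million, and for flat or highly informative priors.

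The proof explains the form $p(1-p)$. If we redraw the parameter of treatment $d$ from the posterior, the identity of the best treatment changes with probability at most $2p^d(1-p^d)$. An inequality of O'Donnell, Saks, Schramm and Servedio (2005) says that an accurate procedure must examine the inputs to which its target is sensitive. We run the competing design on the same outcomes as exploration sampling, and apply this inequality conditionally on the latter's data. As long as the competitor is much more accurate, roughly half or more of the observations taken by exploration sampling are, in expectation, observations that the competitor takes too.

Sequential design with a cost per observation goes back to Chernoff (1959). Russo (2016) introduced top-two sampling, and showed that giving half the sample to the best treatment loses at most a factor of two in the asymptotic rate of posterior convergence. Ariu et al. (2021) proved a posterior convergence result for exploration sampling, and showed that the published claim about its expected regret at a fixed parameter is incorrect. Finite-sample bounds for other top-two rules, such as those of Jourdan and Degenne (2023) and Nguyen and Dam (2026), are stated in terms of the gaps at a fixed parameter.

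For performance averaged over a prior, Komiyama et al. (2021) obtain the large-sample rate of expected regret for smooth priors. Jang et al. (2024) obtain the sample size needed for a given error probability in a Gaussian model, up to a logarithmic factor. Guha and Munagala (2013) give constant-factor approximations to the expected value of the chosen treatment, which do not control small error probabilities. Golovin et al. (2010) allow dependent priors, with a factor logarithmic in the smallest prior probability.

The closest result in spirit is due to Sellke and Valiant (2026). Confirming a conjecture of Guha and Munagala (2014), they show that Thompson sampling assigns suboptimal treatments at most twice as often, in expectation, as any other policy. That criterion does not charge for observations on the best treatment. When every observation is costly, Thompson sampling has no constant-factor guarantee (Proposition 4). Their argument compares Bellman recursions, and we do not use it. Our method is closer to Blanc et al. (2021), who use the inequality of O'Donnell et al. to analyze strategies that query influential inputs of a Boolean function. We know of no earlier finite-sample, constant-factor comparison of exploration sampling or top-two Thompson sampling with the optimal design.

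Section 2 sets up the design problem, and Section 3 describes the algorithm and the stopping rule. Section 4 contains the guarantees, Section 5 their limits, and Section 6 concludes. Proofs are in the appendix.

# 2 Optimal adaptive design

## 2.1 Setup

**Treatments and outcomes.** There are $k\ge2$ treatments. Treatment $d$ has an unknown parameter $\theta^d$. Given the parameters, outcomes are independent across units, with a distribution under treatment $d$ that is determined by $\theta^d$. Write $Y_j^d$ for the outcome of the $j$th unit to receive $d$, and let

$$\omega^d=(\theta^d,Y_1^d,Y_2^d,\dots).$$

Parameters and outcomes take values in standard Borel spaces, which may differ across treatments.

**The best treatment.** Each treatment has a real-valued score that is a function of $\theta^d$, such as its average outcome net of implementation cost. The best treatment $b$ is the one with the highest score. Ties go to the lowest index.

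**Prior.** All probabilities and expectations below average over the prior, and the algorithm uses this same prior.

**Assumption 1** *The parameters $\theta^1,\dots,\theta^k$ are independent under the prior.*

It follows that $\omega^1,\dots,\omega^k$ are independent. The leading example has binary outcomes and independent Beta priors.

**Designs.** A design $\pi$ assigns treatments to units, stops, and announces a treatment $d^\pi$. Each decision may depend on all earlier outcomes and on an independent randomization device. Designs that proceed in waves are a special case. Let $\nu^d$ be the number of units that $\pi$ assigns to $d$. Its expected sample size and error probability are

$$n=\sum_d E[\nu^d],\qquad \varepsilon=P(d^\pi\ne b).$$

We consider designs with $n<\infty$.

## 2.2 Optimal assignment

Let $c>0$ be the cost of one unit, relative to the cost of choosing a wrong treatment. The Bayes risk of a design is $cn+\varepsilon$, and the optimal risk is

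$$R^*(c)=\inf_\pi\,(cn+\varepsilon).$$

One could instead minimize $n$ given $\varepsilon$, or minimize $\varepsilon$ given a fixed number of units. Our bounds hold against every design, so they apply to the solutions of all these problems.

# 3 Exploration sampling

**Posterior quantities.** The experiment proceeds in waves of size $N\geq1$. Let $\mathcal F_t$ denote the assignments and outcomes of waves $1,\dots,t$. At the start of wave $t$, define

$$p_t^d=P(b=d\mid\mathcal F_{t-1}),\qquad v_t^d=p_t^d(1-p_t^d),\qquad G_t=\sum_d v_t^d,\qquad \rho_t=1-\max_d p_t^d.$$

Thus $\rho_t$ is the smallest posterior error probability available if the experiment ends now. The quantity $G_t$ is the probability that two independent posterior draws disagree about $b$. Since $G_t=1-\sum_d(p_t^d)^2$,

$$\rho_t\le G_t\le\min(1,2\rho_t).\tag{3.1}$$

**Assignment shares.** Exploration sampling uses the shares

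$$q_t^d=S_t\,v_t^d,\qquad S_t=1/G_t.$$

These satisfy $q_t^d\le1/2$, because $v_t^d=\sum_{j\ne d}p_t^dp_t^j\le\sum_{j\ne d}v_t^j$.

The number $a_t^d$ of units assigned to $d$ is $Nq_t^d$, rounded up or down at random so that $\sum_d a_t^d=N$ and $E[a_t^d\mid\mathcal F_{t-1}]=Nq_t^d$. Systematic sampling achieves this. For $N=1$ it amounts to a single draw from $\boldsymbol q_t$. Write $m_t^d=\sum_{s\le t}a_s^d$.

If $G_t=0$, the best treatment is known. We then set $S_t=\infty$ and assign no further units.

**Stopping and policy choice.** We add the following rule, with a threshold $H>0$:

$$\text{run wave }t\text{ if and only if }\quad N(S_1+\dots+S_t)\le H.\tag{3.2}$$

The left side is known before wave $t$ begins. At the end, choose the treatment $d^*$ with the highest posterior probability of being best. Let $M_H$ be the number of units used.

The constant $S_t$ is the expected number of pairs of posterior draws needed to find a pair that disagrees, and $\boldsymbol q_t$ is the distribution of the first member of that pair. Sampling upon disagreement is the idea behind query by committee (Seung et al., 1992). Under (3.2), the experiment ends sooner when disagreement becomes rare.

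# 4 Analysis of exploration sampling

**Preview** We first state an inequality that limits how accurate a procedure can be if it avoids the treatments favored by exploration sampling. We then apply it in every wave, and count the observations that exploration sampling shares with a competing design. The same count gives results for a fixed number of waves, for top-two Thompson sampling, and for targeted policies.

## 4.1 Why the shares are proportional to $p(1-p)$

Consider a procedure that opens the coordinates $\omega^d$ one at a time, seeing each opened coordinate in full. It decides what to open next, and when to stop, from what it has seen and from an independent randomization device.

**Lemma 1** *Let $\omega^1,\dots,\omega^k$ be independent, and let $p^d=P(b=d)$. Suppose such a procedure opens coordinate $d$ with probability $\delta^d$, and announces a treatment other than $b$ with probability $\varepsilon$. Then*

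$$1-\max_d p^d\le\varepsilon+2\sum_d\delta^d\,p^d(1-p^d),\tag{4.1}$$

$$\sum_d p^d(1-p^d)\le2\varepsilon+2\sum_d\delta^d\,p^d(1-p^d).\tag{4.2}$$

The lemma combines the inequality of O'Donnell et al. (2005) with a bound on the sensitivity of $b$ to each coordinate. For completeness, the appendix includes their argument.

When $\varepsilon=0$, inequality (4.2) reads $\sum_d q^d\delta^d\ge1/2$. A treatment drawn from the exploration sampling shares is therefore one that the procedure opens with probability at least one half. The same shares work for every error-free procedure.

## 4.2 Comparison with the optimal design

**Theorem 1** *Suppose Assumption 1 holds. Fix $N\ge1$ and $H>0$, and let $B=k(N-1)/2$. For every design with expected sample size $n$ and error probability $\varepsilon$, exploration sampling with the stopping rule (3.2) satisfies the following:*

1. *Its expected sample size is bounded by*
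$$E[M_H]\le2(n+B)+2H\varepsilon.$$
2. *Its error probability is bounded by*
$$P(d^*\ne b)\le\varepsilon+\frac{2(n+B)}{H}.$$

*If $H\ge N$, both statements also hold with $B=N(1+2\log k)\log_2(8H/N)$.*

The term $B$ is the price of assigning units in waves. It is zero when $N=1$. In general it adds fewer than $k$ waves to the bound on the sample size, and for large $k$ it adds only $O(\log k\cdot\log(2H/N))$ waves.

**Corollary 1** *Suppose Assumption 1 holds and $N=1$.*

1. *Let a design have $n>0$ and $\varepsilon>0$, and let $\eta>0$. With $H=\eta n/\varepsilon$, exploration sampling has expected sample size at most $2(1+\eta)n$ and error probability at most $(1+2/\eta)\varepsilon$.*
2. *For every $c>0$, exploration sampling with $H=5/(4c)$ has Bayes risk at most $3.6\,R^*(c)$.*

**Proof:** The first claim follows by substitution. For the second, Theorem 1 bounds the risk by $3.6\,cn+3.5\,\varepsilon$ for every design. Take the infimum over designs. □

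At one end of the tradeoff, the bound on the sample size approaches twice that of the competitor. At the other, the bound on the error approaches the competitor's error. Choosing $H$ does not require solving the dynamic program. In the second claim it depends only on $c$. For a target error probability it can be found by simulation from the prior, since sample size increases and error decreases with $H$.

**Choosing by posterior means.** Kasy and Sautmann choose the treatment with the highest posterior mean net of cost. For binary outcomes and Beta priors with both parameters at least 1, this multiplies our error bounds by at most $e\approx2.72$.

To see this, suppose their choice differs from $d^*$. The difference between the two scores then has a log-concave posterior with nonnegative mean. A log-concave variable is at least its mean with probability at least $1/e$ (Lovász and Vempala, 2007). So the posterior error of $d^*$ is at least $1/e$, while that of their choice is at most 1.

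## 4.3 A fixed number of waves

The stopping rule can be dropped, at the cost of a weaker guarantee.

**Proposition 1** *Suppose Assumption 1 holds. Run exploration sampling for $T$ waves, and let $M=NT$ and $B=k(N-1)/2$. Consider any design with error probability $\varepsilon$.*

1. *If the design has expected sample size $n$, then*
$$P(d^*\ne b)\le\varepsilon+\frac{2(n+B)}{M}.$$
2. *If the design never uses more than $n\ge1$ units, then for every $\eta\in(0,1)$,*
$$P(d^*\ne b)\le\frac{\varepsilon}{1-\eta}+\exp\left(1-\frac{\eta M}{4(n+B)}\right).$$

In particular, let $\varepsilon>0$ be the error of the optimal design with $n$ units. A fixed sample of $M\ge8(n+B)\log(e/\varepsilon)$ units gives exploration sampling an error of at most $3\varepsilon$. The logarithm is absent from Corollary 1, where the sample size responds to the data.

## 4.4 Top-two sampling and covariates

**Top-two Thompson sampling.** The rule of Russo (2016) draws a candidate for $b$ from the posterior and assigns it with probability $\beta\in(0,1)$. Otherwise it draws again until a different treatment appears, and assigns that one.

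**Proposition 2** *Suppose Assumption 1 holds and $N=1$. With the stopping rule (3.2) and the same final choice, top-two Thompson sampling satisfies both bounds of Theorem 1 with $n+B$ replaced by $n/\min(\beta,1-\beta)$. For $\beta=1/2$ and $H=2/c$, its Bayes risk is at most $6R^*(c)$.*

**Targeting based on covariates.** Suppose there are finitely many strata $x$, with population shares $w_x$, and that the experimenter chooses both the stratum and the treatment of each unit. Each pair $(d,x)$ has its own parameter. A treatment is chosen for each stratum at the end. The error of a design is now the expected share of the population whose stratum does not get its best treatment.

Let $p_t^{dx}$ be the posterior probability that $d$ is best in stratum $x$. Use the shares

$$q_t^{dx}=S_t\,w_x\,p_t^{dx}(1-p_t^{dx}),$$

where $S_t$ normalizes over all pairs. Stop according to (3.2), and choose the most probable best treatment in each stratum.

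**Proposition 3** *If the parameters are independent across pairs $(d,x)$ and $N=1$, then Theorem 1 with $B=0$ and Corollary 1 hold for this rule, for any number of strata.*

# 5 Limits of the guarantees

**Other assignment rules.** The next result allows each rule its best stopping time and its best final choice.

**Proposition 4** *Let $k\ge2$ and $N=1$. In each case below, there are a cost $c$ and an independent prior for binary outcomes such that the stated bound holds under every stopping rule and final choice.*

1. *Any given rule whose assignment probabilities are a fixed function of $\boldsymbol p_t$ has Bayes risk at least $2R^*(c)$.*
2. *Assignment with equal probabilities has Bayes risk at least $kR^*(c)$.*
3. *For any given $K$, Thompson sampling has Bayes risk at least $KR^*(c)$.*

The worst-case factor for exploration sampling thus lies between 2 and 3.6. The example in the proof also shows that the coefficient 2 on $n$ in the first bound of Theorem 1 cannot be reduced.

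**Expected welfare.** With binary outcomes and equal implementation costs, expected regret $E[\max_d\theta^d-\theta^{d^*}]$ is at most the error probability. Our error bounds therefore also bound regret. They do not compare it with the regret of the competing design, and no such comparison holds uniformly in $k$.

**Proposition 5** *Consider binary outcomes, a uniform prior, equal implementation costs and $N=1$.*

1. *For each fixed $M$, the expected regret of exploration sampling after at most $M$ units has limit inferior at least $1/3$ as $k\to\infty$, under any final choice.*
2. *For all integers $k\ge L\ge1$, some non-adaptive design with $L^3$ units has expected regret at most $2/\sqrt L$.*

When many treatments are nearly best, a design aimed at welfare can ignore most of them. Exploration sampling keeps searching for the single best one.

**Dependent priors.** Assumption 1 cannot be dropped. Take binary outcomes, and let $\boldsymbol\theta$ equal $(\frac12+\gamma,\frac12,\frac14)$ or $(\frac12-\gamma,\frac12,0)$ with equal probability. Sampling treatment 3 identifies the best treatment at a speed that does not depend on $\gamma$. Exploration sampling never assigns treatment 3, and for any fixed sample size its error tends to $1/2$ as $\gamma\to0$. Our results also do not cover hierarchical priors that link strata.

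# 6 Conclusion

With independent priors, exploration sampling approximates the optimal sequential design for finding the best treatment. When units are assigned one at a time and the experiment is stopped by (3.2), its Bayes risk is at most 3.6 times the optimum, whatever the number of treatments and the outcome distributions. Larger waves add an explicit term. Neither equal assignment nor Thompson sampling has such a guarantee.

The reason is that $p(1-p)$ bounds, up to a factor of two, how much the answer depends on each treatment. This ties the algorithm's observations to those of every accurate design. We have not determined the exact worst-case factor between 2 and 3.6, or which forms of prior dependence preserve a constant factor.

# A Appendix: Proofs

**Proof of Lemma 1:**
Let $\tilde\omega$ be an independent copy of $\omega=(\omega^1,\dots,\omega^k)$. Let $U$ be the procedure's randomization device and $g$ its announcement on input $\omega$. Let $I^d$ be the probability that $b(\omega)$ changes when $\omega^d$ alone is replaced by $\tilde\omega^d$.

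1. **Unopened coordinates can be redrawn.**
   For each set $A$, the event that exactly the coordinates in $A$ are opened is determined by $U$ and $(\omega^d)_{d\in A}$. On that event, so is $g$. Hence, given the full record of the procedure, the unopened coordinates are independent and have their original distributions. Replacing them by the corresponding coordinates of $\tilde\omega$ leaves the joint distribution of $(g,\omega)$ unchanged.

2. **The inequality of O'Donnell et al.:**
   $$P(g\ne b(\tilde\omega))\le\varepsilon+\sum_d\delta^dI^d.\tag{A.1}$$
   Let $D_1,\dots,D_L$ be the opened coordinates, in order. For $j=0,\dots,k$, let $\omega_{[j]}$ agree with $\omega$ on $\{D_i:j<i\le L\}$ and with $\tilde\omega$ elsewhere. Then $\omega_{[k]}=\tilde\omega$, and step 1 gives $P(g\ne b(\omega_{[0]}))=\varepsilon$. Therefore
   $$P(g\ne b(\tilde\omega))\le\varepsilon+\sum_{j=1}^kP\big(b(\omega_{[j-1]})\ne b(\omega_{[j]})\big).$$

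   Fix $j$, and condition on $U$ and on the first $j-1$ openings and their values. If the procedure has stopped, then $\omega_{[j-1]}=\omega_{[j]}$. Otherwise $D_j=d$ is determined.

   In that case, the coordinates $D_1,\dots,D_{j-1}$ of $\omega_{[j-1]}$ come from $\tilde\omega$ and are independent of the rest. By step 1, applied to the continuation of the procedure, the remaining coordinates have their original product distribution. So $\omega_{[j-1]}$ has, conditionally, the original distribution of $\omega$.

   The vector $\omega_{[j-1]}$ does not involve $\tilde\omega^d$, and $\omega_{[j]}$ is obtained from it by inserting $\tilde\omega^d$. The conditional probability that $b$ changes is thus $I^d$. Since $\sum_jP(j\le L,\,D_j=d)=\delta^d$, inequality (A.1) follows. This step holds for any function $b$ of independent coordinates.

3. **The sensitivity of the best treatment satisfies $I^d\le2p^d(1-p^d)$.**
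   Replacing $\omega^d$ leaves the ranking of the other treatments unchanged. So $b$ changes if and only if $d$ is best for exactly one of the two vectors. Let $Z=P(b=d\mid(\omega^j)_{j\ne d})$. Then $E[Z]=p^d$, and by Jensen's inequality
   $$I^d=2E[Z(1-Z)]\le2p^d(1-p^d).$$

4. **The two claims follow.**
   Since $g$ is independent of $\tilde\omega$, the left side of (A.1) is at least $1-\max_dp^d$. This gives (4.1). For (4.2), use
   $$\sum_dp^d(1-p^d)=P(b(\omega)\ne b(\tilde\omega))\le\varepsilon+P(g\ne b(\tilde\omega)).\qquad\square$$

**Proof of Theorem 1:**
Run the competing design $\pi$ and exploration sampling on the same $\omega$, with independent randomization devices. In each experiment, the $j$th unit assigned to $d$ has outcome $Y_j^d$. Each experiment then has its correct distribution. For the analysis, let exploration sampling continue past its stopping time. The history $\mathcal F_t$ records only its own data. Define

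$$\varepsilon_t=P(d^\pi\ne b\mid\mathcal F_{t-1}),\qquad\delta_t^d=P(\nu^d>m_{t-1}^d\mid\mathcal F_{t-1}),\qquad W_t=\sum_d\delta_t^dv_t^d.$$

1. **In every wave,**
   $$\rho_t\le\varepsilon_t+2W_t,\qquad G_t\le2\varepsilon_t+2W_t.\tag{A.2}$$
   The probability of any sequence of assignments depends on $\omega$ only through the outcomes observed along that sequence. Given $\mathcal F_{t-1}$, the coordinates $\omega^d$ are therefore independent, each having its prior distribution conditioned on its first $m_{t-1}^d$ outcomes. The randomization device of $\pi$ remains independent of them.

   Under this conditional distribution, run $\pi$ from its beginning. Answer its first $m_{t-1}^d$ requests for treatment $d$ with the known outcomes, and open $\omega^d$ if it asks for more. This is a procedure as in Lemma 1. It opens $d$ with probability $\delta_t^d$ and errs with probability $\varepsilon_t$, which gives (A.2).

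2. **The shared observations are limited by the sample size of $\pi$.**
   Let
   $$\xi_t=\sum_da_t^d\,\mathbf 1(\nu^d>m_{t-1}^d),\qquad u_t=E[\xi_t\mid\mathcal F_{t-1}].$$
   Given $\mathcal F_{t-1}$, the rounding in wave $t$ is independent of $\omega$ and of the device of $\pi$. Hence $u_t=NS_tW_t$ when $G_t>0$. When $G_t=0$, we have $u_t=W_t=0$.

   Fix $d$. If treatment $d$ contributes to $\sum_t\xi_t$, let $s$ be the last wave in which it does. Its total contribution is
   $$m_{s-1}^d+a_s^d\le\nu^d-1+\lceil Nq_s^d\rceil.\tag{A.3}$$
   Since $q_s^d\le1/2$ and $\lceil N/2\rceil-1\le(N-1)/2$,
   $$\sum_t\xi_t\le\sum_d\nu^d+\frac{k(N-1)}2.\tag{A.4}$$

3. **The stopping rule defines a clock.**
   Put $h_0=0$ and $h_t=N(S_1+\dots+S_t)$. For $h\ge0$, let $\tau(h)=\max\{t:h_t\le h\}$ and $t(h)=\tau(h)+1$. Thus $t(h)=t$ exactly when $h\in[h_{t-1},h_t)$, an interval of length $NS_t$.

   Since $h_{t+1}$ is $\mathcal F_t$-measurable and $S_t\ge1$, each $\tau(h)$ is a stopping time bounded by $h/N$. Also $M_H=N\tau(H)$.

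   With respect to $(\mathcal F_{t-1})$, the processes $\varepsilon_t$ and $p_t^d$ are martingales, so $\rho_t$ is a supermartingale. Optional stopping gives, for $0\le h\le H$,
   $$E[\varepsilon_{t(h)}]=\varepsilon,\qquad E[\rho_{t(h)}]\ge E[\rho_{t(H)}]=P(d^*\ne b).\tag{A.5}$$

   Define $J=\int_0^HW_{t(h)}\,dh$. By step 2, $J\le\sum_tu_t$, and so
   $$E[J]\le E\sum_t\xi_t\le n+\frac{k(N-1)}2.\tag{A.6}$$

4. **Integrating over the clock gives both claims.**
   Each completed wave contributes $G_t\cdot NS_t=N$ to the integral of $G_{t(h)}$. By (A.2) and (A.5),
   $$E[M_H]\le E\int_0^HG_{t(h)}\,dh\le2H\varepsilon+2E[J],$$
   $$H\cdot P(d^*\ne b)\le E\int_0^H\rho_{t(h)}\,dh\le H\varepsilon+2E[J].$$
   Together with (A.6), this proves the theorem for $B=k(N-1)/2$.

5. **The bound $E[J]\le n+B$ also holds for the second value of $B$.**
   Let $H\ge N$ and $\tau=\tau(H)$. The incomplete interval $[h_\tau,H]$ contributes at most $N$ to $J$, because $W_t\le G_t$. The event $\{t\le\tau\}$ belongs to $\mathcal F_{t-1}$, so $E\sum_{t\le\tau}u_t=E\sum_{t\le\tau}\xi_t$. Applying (A.3) to the waves up to $\tau$ gives
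   $$E[J]\le n+N+N\,E\sum_d\max_{t\le\tau}q_t^d,\tag{A.7}$$
   where an empty maximum is zero.

   Say that wave $t$ has level $j\ge0$ if $2^{-j-1}<\rho_t\le2^{-j}$. For $t\le\tau$ we have $NS_t\le H$, so $\rho_t\ge N/(2H)$ by (3.1). These waves therefore have levels $j\le\log_2(2H/N)$, of which there are at most $\log_2(4H/N)$.

   Fix $j$, and let $\sigma$ be the first wave with $\rho_\sigma\le2^{-j}$. If there is none, level $j$ contributes nothing. Otherwise condition on $\mathcal F_{\sigma-1}$, let $\ell$ maximize $p_\sigma^d$, and put $x^d=2^{j+1}p_\sigma^d$. Then $\sum_{d\ne\ell}x^d\le2$.

   Every wave of level $j$ has $t\ge\sigma$ and $q_t^d\le\min(1/2,\,2^{j+1}p_t^d)$. By the maximal inequality for nonnegative martingales, the supremum of $q_t^d$ over these waves has conditional expectation at most
   $$\int_0^{1/2}\min(1,x^d/y)\,dy\le\frac1{2k}+x^d\log k.$$
   Summing over $d\ne\ell$ and adding $1/2$ for treatment $\ell$ gives at most $1+2\log k$ per level. Hence (A.7) implies
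   $$E[J]\le n+N+N(1+2\log k)\log_2(4H/N)\le n+N(1+2\log k)\log_2(8H/N).$$
   Step 4 now applies with this value of $B$. □

**Proof of Proposition 1:**
We keep the notation of the previous proof. The error after $T$ waves is $E[\rho_{T+1}]$.

1. **The additive bound.**
   Since $\tau(M)\le T$ and $\rho_t$ is a supermartingale, $E[\rho_{T+1}]\le E[\rho_{t(M)}]$. Apply Theorem 1 with $H=M$.

2. **The sum $A=\sum_tu_t$ has an exponential tail.**
   Suppose $\pi$ never uses more than $n$ units, and put $\bar n=n+B$. By (A.4), $\sum_t\xi_t\le\bar n$ almost surely.

   For $x\ge0$, let $\kappa$ be the first $t$ with $u_1+\dots+u_t>x$. The event $\{\kappa=t\}$ belongs to $\mathcal F_{t-1}$, so
   $$E[(A-x)_+]\le\sum_tE\Big[\mathbf 1(\kappa=t)\sum_{s\ge t}u_s\Big]=\sum_tE\Big[\mathbf 1(\kappa=t)\sum_{s\ge t}\xi_s\Big]\le\bar n\,P(A>x).$$
   The Lipschitz function $\phi(x)=E[(A-x)_+]$ thus satisfies $\phi(0)\le\bar n$ and $\phi'\le-\phi/\bar n$ almost everywhere. Hence $\phi(x)\le\bar ne^{-x/\bar n}$. For $x\ge\bar n$,
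   $$P(A\ge x)\le\phi(x-\bar n)/\bar n\le e^{1-x/\bar n}.$$
   For $x<\bar n$ the last expression exceeds 1, so the bound holds there too.

3. **Either $A$ is large or the algorithm catches up with $\pi$.**
   Let $\sigma$ be the first $t$ with $\varepsilon_t\ge(1-\eta)\rho_t$. For $t<\sigma$ we have $\rho_t>0$, and (A.2) and (3.1) give
   $$u_t=\frac{NW_t}{G_t}\ge\frac{N(\rho_t-\varepsilon_t)}{4\rho_t}\ge\frac{\eta N}4.$$
   So $\sigma>T$ implies $A\ge\eta M/4$. With $\sigma'=\min(\sigma,T+1)$, optional stopping yields
   $$E[\rho_{T+1}]\le E[\rho_{\sigma'}]\le\frac{E[\varepsilon_{\sigma'}]}{1-\eta}+P(\sigma>T)\le\frac\varepsilon{1-\eta}+e^{1-\eta M/(4\bar n)}.\qquad\square$$

**Proof of Proposition 2:**
Drop the subscript $t$, and suppose $G>0$. Top-two Thompson sampling assigns $d$ with probability

$$\psi^d=p^d\Big(\beta+(1-\beta)\sum_{j\ne d}\frac{p^j}{1-p^j}\Big).$$

By the Cauchy–Schwarz inequality,

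$$\Big(v^d+\sum_{j\ne d}v^j\Big)\Big(1+\sum_{j\ne d}\frac{p^j}{1-p^j}\Big)\ge\big(\sqrt{v^d}+1-p^d\big)^2\ge v^d+(1-p^d)^2=1-p^d.$$

The first factor is $G$, so $\psi^d\ge\min(\beta,1-\beta)\,q^d$.

In step 2 of the proof of Theorem 1, we now have $u_t\ge\min(\beta,1-\beta)S_tW_t$ and $\sum_t\xi_t\le\sum_d\nu^d$. Thus $E[J]\le n/\min(\beta,1-\beta)$, and the rest of steps 1 to 4 is unchanged. For $\beta=1/2$ and $H=2/c$, the risk is at most $6cn+5\varepsilon$ for every design. □

**Proof of Proposition 3:**
Take the pairs $(d,x)$ as coordinates. For each $x$, apply the proof of Lemma 1 to the best treatment in stratum $x$ and the competitor's choice for that stratum. Coordinates in other strata do not affect this best treatment, so they contribute nothing to (A.1).

Multiplying by $w_x$ and summing over strata gives (A.2), with

$$W_t=\sum_{d,x}\delta_t^{dx}\,w_x\,p_t^{dx}(1-p_t^{dx}),$$

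and with $\rho_t$, $G_t$ and $\varepsilon_t$ replaced by their weighted averages across strata. These averages retain the martingale properties used above, and $S_t=1/G_t\ge1$. With $N=1$ we again have $u_t=S_tW_t$, and $\sum_t\xi_t$ is at most the competitor's sample size. Steps 3 and 4 of the proof of Theorem 1 apply unchanged. □

**Proof of Proposition 4:**
Let treatment $j$ have success rate 1 with probability $\gamma\le1/2$, and 0 otherwise. Let one other treatment have known success rate $1/2$, and let the rest have known success rate 0. A single observation on $j$ identifies the best treatment, so $R^*(c)\le c$.

Until $j$ is sampled, the posterior does not change. Each of the rules considered therefore assigns $j$ with a constant probability $s$ per unit until then. Let $z$ be the probability that $j$ is sampled before the experiment stops. Then $z$ is at most $s$ times the expected sample size. If $j$ is not sampled, any final choice errs with conditional probability at least $\gamma$. For $s>0$ the risk is thus at least

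$$z\,\frac cs+(1-z)\gamma\ge\min\Big(\frac cs,\gamma\Big),$$

and for $s=0$ it is at least $\gamma$.

For claim 1, take $\gamma=1/2$ and $c=1/4$. At $\boldsymbol p=(\frac12,\frac12,0,\dots,0)$ the rule gives one of the first two treatments probability at most $1/2$. Let that one be $j$, and give the other success rate $1/2$. For claim 2, take $\gamma=1/2$ and $c=1/(2k)$, with $s=1/k$. For claim 3, Thompson sampling has $s=\gamma$, so take $\gamma\le\min(1/2,1/K)$ and $c=\gamma^2$.

Finally, the competitor that samples $j$ once has $n=1$ and $\varepsilon=0$. Exploration sampling has $s=1/2$, so $E[M_H]\to2$ as $H\to\infty$. □

**Proof of Proposition 5:**

1. **Exploration sampling almost never repeats a treatment.**
   Take $k>2M+1$. After at most $M$ observations, each posterior density is bounded by $M+1$. To be best, a treatment must beat at least $k-M-1$ others that are unsampled and still uniform. Hence
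   $$p_t^d\le(M+1)\int_0^1y^{k-M-1}\,dy=\frac{M+1}{k-M}=:\gamma_k.$$
   By (3.1), $q_t^d\le\gamma_k/(1-\gamma_k)$. The probability that some treatment is sampled twice is at most $M^2\gamma_k/(1-\gamma_k)$, which tends to zero.

   Without a repeat, every posterior mean is at most $2/3$. Since $E[\max_d\theta^d]=k/(k+1)$, the first claim follows.

2. **A small subset of treatments gives low regret.**
   Assign $L^2$ units to each of the first $L$ treatments, and choose the highest sample mean. The best of these treatments has expected success rate $L/(L+1)$. Each sample mean has mean squared error at most $1/(4L^2)$, so the largest absolute error has expectation at most $1/(2\sqrt L)$. The loss from selecting among the $L$ treatments is at most twice that error. Expected regret is therefore at most
   $$\frac1{L+1}+\frac1{\sqrt L}\le\frac2{\sqrt L}.\qquad\square$$
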